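# Critical Wasserstein Radii for Distributionally Robust Chance-Constrained Knapsacks with Random Item Values

Claude

*Autonomous unpublished manuscript*

We determine the Wasserstein radius at which the optimal solution of a data-driven distributionally robust binary knapsack problem starts to satisfy the true chance constraint. The results are asymptotic in the number $M$ of items. They assume the $l_1$ transport cost, independent bounded weights, independent item values with regular densities, and a capacity that admits a fraction of the items bounded away from zero and one. The decisive sample size $N$ is of order $\sqrt M$, far below the order $M$ required by uniform guarantees. When the ambiguity set only reweights the samples, there is an explicit threshold $N^*\asymp\sqrt M$: if $N$ is a fixed fraction of $N^*$, no radius gives a safe optimum. When the samples may move, a critical radius exists on both sides of $N^*$. For $\sqrt M\ll N\le M^{5/6-\eta}$, with $\eta>0$ fixed, it is asymptotic to $\Lambda/(2N)$, where $\Lambda\asymp M$ is explicit and does not depend on the risk level. In these ranges we also obtain the exact limiting violation probability and loss of value. For $M^{5/6}\le N\le M^{5/4-\eta}$ the exponents change, and we find both critical radii up to logarithmic factors.

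*Key words*: Distributionally Robust Optimization, Chance-Constrained Programming, Wasserstein Metric, Random Knapsack, Out-of-Sample Feasibility

---

## 1. Introduction

### 1.1. Problem Setting

An optimizer that sees few samples can select a decision that looks feasible only because it fits those samples. A Wasserstein radius is meant to offset this effect. Ji and Lejeune (2020) test their reformulations on binary knapsack problems with randomly drawn item values and select the radius by cross-validation. We ask which radius such a problem needs when the number of items is large, and whether a suitable radius always exists.

The model, first with a single knapsack, is

$$\textbf{DRMKP:}\quad \max_{x\in\{0,1\}^M}\ g^Tx\quad\text{s.t.}\quad \sup_{\mathbb P\in\mathcal D}\mathbb P\{\xi^Tx>b\}\le\epsilon. \tag{1}$$

The level $\epsilon\in(0,1)$ is fixed. The weight vector $\xi$ has law $\mathbb Q$, and $\mathbb P_0$ is the empirical law of independent samples $\xi^1,\dots,\xi^N$. The set $\mathcal D$ is the 1-Wasserstein ball of radius $\theta$ around $\mathbb P_0$ for the $l_1$ norm. We treat both uncertainty types considered by Ji and Lejeune:

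1. *Uncertain probabilities* (UP): the laws in $\mathcal D$ are supported on the samples.
2. *Continuum of realizations* (CR): they may be supported anywhere in $\mathbb R^M$.

At $\theta=0$ both reduce to the sample average approximation (SAA). Let $V(x)=\mathbb Q\{\xi^Tx>b\}$. We call $x$ *safe* if $V(x)\le\epsilon$, and we denote by $g^*$ the largest value of a safe solution.

We assume the following, with a constant $B$ independent of $M$.

- **(A1)** The weights $\xi_m\in[0,B]$ are independent, with means $\mu_m$ and variances $\sigma_m^2\ge1/B$.
- **(A2)** The values $g_m\in[0,B]$ are independent of each other and of the weights, and have densities $f_m\le B$. They are known when (1) is solved.
- **(A3)** We have $b=\sum_m\mu_m\Pr(g_m>\lambda\mu_m)$ for some $\lambda>0$. Each $f_m$ is $B$-Lipschitz and at least $1/B$ on $[\lambda\mu_m-1/B,\lambda\mu_m+1/B]$.

Thus $\lambda$ is the break-even ratio of value to mean weight. The items need not be identically distributed. The answers involve three quantities, each of order $M$:

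$$S^2=\sum_m\sigma_m^2\Pr(g_m>\lambda\mu_m),\qquad \Lambda=\lambda\sum_m\sigma_m^2f_m(\lambda\mu_m),\qquad D=\mathbb E\|\xi^1-\xi^2\|_1 .$$

### 1.2. Literature Review

Xie (2018), Chen et al. (2018) and Ji and Lejeune (2020) derive reformulations of Wasserstein chance constraints. The usual a priori guarantees protect all feasible decisions at once. The radius of Esfahani and Kuhn (2018) makes the ball contain $\mathbb Q$ and decays like $N^{-1/M}$. For SAA on $\{0,1\}^M$, the bound of Luedtke and Ahmed (2008) gives an excess violation of order $\sqrt{M/N}$.

Lam and Qian (2019) avoid most of the dependence on dimension by validating solutions along a parameter path. Their method does not predict the selected radius. Aolaritei et al. (2022) obtain exact high-dimensional asymptotics for Wasserstein regression, a convex estimation problem. We know of no such result for chance constraints.

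Our tools come from the study of random knapsacks. The core of items near the break-even ratio goes back to Balas and Zemel (1980). Dyer and Frieze (1989) and Meanti et al. (1990) analyze a fixed number of constraints, the latter through a uniform law of large numbers for the Lagrangian. Lemma 3 below is a second-order statement of that kind for a growing number of constraints. Independent values with bounded densities appear in Beier and Vöcking (2004). Nakamura et al. (2022) apply the nonrigorous replica method to linearly many constraints. These works concern optimal values and running times, and do not address out-of-sample feasibility.

### 1.3. Contributions, Structure, and Notations

Let $\varphi$ and $\Phi$ be the standard normal density and distribution function, $\bar\Phi=1-\Phi$, and $q=\Phi^{-1}(1-\epsilon)$. Define

$$N^*=\frac{\Lambda}{S(\varphi(q)-q\epsilon)}\asymp\sqrt M,\qquad e_M=\sqrt{\frac{2\Lambda\varphi(q)}{NS}}\asymp\frac{M^{1/4}}{\sqrt N}.$$

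Under (A1)–(A3), optimal solutions change from unsafe to safe at the following radii. Here $\eta>0$ is any fixed number.

| Sample size | UP | CR |
|---|---|---|
| $\lim N/N^*\in(0,1)$ | no radius is safe | explicit constant times $\Lambda/N$ |
| $\lim N/N^*\in(1,\infty)$ | explicit constant times $D$ | explicit constant times $\Lambda/N$ |
| $\sqrt M\ll N\le M^{5/6-\eta}$ | $De_M$ | $\Lambda/(2N)$ |
| $M^{5/6}\le N\le M^{5/4-\eta}$ | $M^{3/2}N^{-4/5}$, up to logarithms | $M^{3/2}N^{-8/5}$, up to logarithms |

In the third range, the excess violation of SAA is asymptotic to $e_M$. This is smaller than the uniform bound by a factor of order $M^{1/4}$.

The reason is that fitting the sample costs value. The optimizer can lower the loads of selected samples only by exchanging better items for worse ones. In the first three ranges this cost is asymptotically an explicit quadratic form, which reduces (1) to a problem on the real line.

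Section 2 proves this reduction. Sections 3 and 4 treat the two uncertainty types. Section 5 covers joint chance constraints, Section 6 covers larger samples, and Section 7 concludes.

**Notation.** Limits are taken as $M\to\infty$, and w.h.p. means with probability tending to one. Constants $c,C>0$ do not depend on $M$ and may change between occurrences. We write $\ell=\log M$, $\|\cdot\|$ for the Euclidean norm, and $W_{im}=\xi^i_m-\mu_m$.

## 2. Preliminaries on the Random Knapsack

### 2.1. Feasibility Conditions and Reduced Values

Let $X_i(x)=b-x^T\xi^i$ be the slack in sample $i$. For $X\in\mathbb R^N$, let $\Gamma(X)$ be the sum of the $\epsilon N$ smallest numbers $(X_i)_+$, with the last term counted fractionally. By linear programming duality,

$$\Gamma(X)=\max_h\Big\{\epsilon Nh-\sum_i\big(h-(X_i)_+\big)_+\Big\}. \tag{2}$$

**LEMMA 1.** *(Feasibility) Let $x\ne0$ be binary, and let $j$ be its number of negative slacks.*

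*(a) In the CR case with $\theta>0$, $x$ is feasible if and only if $\Gamma(X(x))\ge N\theta$.*

*(b) Let $N\le M^2$ and $D_\pm=(1\pm M^{-1/4})D$. W.h.p., the following holds for all such $x$ in the UP case. If $j=0$, then $x$ is feasible. If $j>0$, then $j/N+\theta/D_-\le\epsilon$ is sufficient and $j/N+\theta/D_+\le\epsilon$ is necessary.*

*Proof.* (a) Chen et al. (2018, Theorem 2) show that a closed set has worst-case probability at most $\epsilon$ exactly when the $\epsilon N$ smallest distances from the samples to that set sum to at least $N\theta$. Since $\|x\|_\infty=1$, the distance from $\xi^i$ to $\{x^T\xi\ge b\}$ is $(X_i)_+$. The open halfspace has the same worst-case probability: mixing with a small amount of $\mathbb P_0$ frees budget to push mass off the boundary.

(b) By Hoeffding's inequality, w.h.p. all distances between samples lie in $[D_-,D_+]$. If some sample is violated, each additional unit of violating mass therefore costs between $D_-$ and $D_+$. If none is violated, every law on the samples has violation probability zero. □

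Define

$$r_m=g_m/\lambda-\mu_m,\qquad x^0_m=\mathbb 1_{\{r_m>0\}},\qquad t(x)=b-\mu^Tx,\qquad R(x)=\sum_m|r_m||x_m-x^0_m|.$$

Then $g^Tx/\lambda=b+r^Tx^0-t(x)-R(x)$. Hence (1) amounts to minimizing the *loss*

$$\Psi(x)=t(x)-qS+R(x).$$

The assumptions imply $\lambda\asymp1$ and $\mu_m\asymp1$.

**LEMMA 2.** *(Typical Values) W.h.p., $g$ has the following properties.*

*(a) For $M^{-1/2}\le h\le c$, each of $(0,h]$ and $[-h,0]$ contains $\asymp Mh$ of the $r_m$. Both $|t(x^0)|$ and $|\sum_m\sigma_m^2x_m^0-S^2|$ are at most $\ell\sqrt M$.*

*(b) Every binary $x$ satisfies $\|x-x^0\|_1\le C\sqrt{M(1+R(x))}$ and*

$$\sup_t\big|\mathbb Q\{(\xi-\mu)^Tx>t\}-\bar\Phi(t/S)\big|\le C\big(\ell+\sqrt{R(x)}\big)/\sqrt M. \tag{3}$$

*(c) For $|t|\le\ell\sqrt M$, some binary $x$ determined by $g$ and $t$ has $t(x)\in[t,t+B]$ and $R(x)\le C\ell^2$.*

*(d) The smallest loss of a safe solution is $O(\ell^2)$ in absolute value.*

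*Proof.* (a) Apply Chernoff's bound at dyadic values of $h$, and Hoeffding's inequality to the two sums.

(b) For every $h\ge M^{-1/2}$, (a) gives $\|x-x^0\|_1\le CMh+R(x)/h$. Take $h=\sqrt{(1+R(x))/M}$. The variance of $\xi^Tx$ is $S^2+O(\|x-x^0\|_1+\ell\sqrt M)$. The Berry–Esseen theorem now gives (3) when $\|x-x^0\|_1\le cM$. Otherwise (3) is trivial.

(c) Starting from $x^0$, switch items of the appropriate sign in increasing order of $|r_m|$. This takes $O(\ell\sqrt M)$ items, each with $|r_m|=O(\ell/\sqrt M)$.

(d) By (3), part (c) with $t=qS+C\ell$ yields a safe solution of loss $O(\ell^2)$. Conversely, a safe $x$ has $t(x)\ge-C\sqrt M$ by Chebyshev's inequality. If also $\Psi(x)\le0$, then $R(x)\le C\sqrt M$, and (3) gives $t(x)\ge qS-C(\ell+\sqrt{R(x)})$. Hence $\Psi(x)\ge-C\ell$. □

### 2.2. The Cost of Fitting the Sample

Set

$$\omega_M=\sqrt{\frac{\Lambda}{NS\varphi(q)}},\qquad s=\omega_MS,\qquad n=\frac\Lambda s=N\varphi(q)\omega_M.$$

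Informally, the optimizer lowers about $n$ sample loads by about $s$ each. Until the end of Section 5 we assume

$$\omega_M\to\omega\in[0,\infty),\qquad N\le M^{5/6-\eta}. \tag{4}$$

Here $\omega>0$ corresponds to $N\asymp\sqrt M$, and $\omega=0$ to $N\gg\sqrt M$. It follows that

$$s\asymp M/n,\qquad\omega_M\asymp\sqrt M/n,\qquad c\sqrt M\le n\le CM^{2/3-\eta/2}. \tag{5}$$

Let $\bar n=\lceil n\ell\rceil$ and define the core $\mathcal K=\{m:|r_m|\le\ell^2/\sqrt n\}$. By Lemma 2(a) and (5),

$$|\mathcal K|\le CM\ell^2/\sqrt n,\qquad\sqrt{|\mathcal K|\ell}=o(s). \tag{6}$$

For $\pi=(\pi_0,\dots,\pi_N)$, put $\zeta_m=\pi_0\mu_m+\sum_{i\ge1}\pi_iW_{im}$ and

$$H_m(\pi)=\max_{x_m\in[0,1]}\big\{-|r_m||x_m-x_m^0|-\zeta_m(x_m-x_m^0)\big\}.$$

Let $\Lambda_0=\lambda\sum_m\mu_m^2f_m(\lambda\mu_m)\asymp M$.

**LEMMA 3.** *(Quadratic Dual Function) W.h.p., both $\sum_mH_m(\pi)$ and $\sum_{m\in\mathcal K}H_m(\pi)$ equal*

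$$\frac{1+o(1)}2\Big(\Lambda_0\pi_0^2+\Lambda\sum_{i\ge1}\pi_i^2\Big),$$

*uniformly over $\pi$ with at most $\bar n+1$ nonzero entries and $1/\ell\le\sqrt n\|\pi\|\le\ell$.*

*Proof.* Fix $\pi$ and let $h=\|\pi\|$. The variable $\zeta_m$ is independent of $r_m$, has sub-Gaussian norm at most $Ch$, and satisfies $\mathbb E\zeta_m^2=\mu_m^2\pi_0^2+\sigma_m^2\sum_{i\ge1}\pi_i^2$.

We have $H_m=|r_m-\zeta_m|$ if $r_m$ lies between $0$ and $\zeta_m$, and $H_m=0$ otherwise. Integrating over $r_m$ gives $\lambda f_m(\lambda\mu_m)\zeta_m^2/2+O(|\zeta_m|^3)$. Multiplying $H_m$ by $\mathbb 1_{\{m\in\mathcal K\}}$ changes its mean by at most $C\,\mathbb E\zeta_m^2\mathbb 1_{\{|\zeta_m|>\ell h\}}=o(h^2)$. Both sums therefore have the stated expectation.

The summands are independent, and $\mathbb EH_m^j\le C\,\mathbb E|\zeta_m|^{j+1}\le C^jj!\,h^{j+1}$ for $j\ge2$. By Bernstein's inequality, a deviation of $Mh^2/\ell$ has probability at most $2\exp(-cMh/\ell^2)$.

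The admissible vectors have an $M^{-3}$-net of size $\exp(C\bar n\ell)$, and $\bar n\ell=o(Mh/\ell^2)$ by (5). A union bound covers the net. Both sums are $CM^{3/2}$-Lipschitz in $\pi$, so the estimate extends to all admissible vectors. □

Let $Z_i=\sum_{m\notin\mathcal K}W_{im}x^0_m$, and define

$$z_i=\frac{Z_i-qS}s,\qquad\tau_x=\frac{t(x)-qS}s,\qquad y^x=\frac{Z-Wx}s,\qquad\|y\|_n^2=\frac1n\sum_iy_i^2 .$$

Then $X_i(x)/s=\tau_x-z_i+y^x_i$ and $\Psi(x)/s=\tau_x+R(x)/s$.

Let $\nu$ be the measure on $\mathbb R$ with density $p(z)=\varphi(q+\omega z)/\varphi(q)$, and let $F(u)=\int_0^up(z)\,dz$. For $\omega=0$, $\nu$ is Lebesgue measure.

**PROPOSITION 1.** *(Reduction) Each of the following holds w.h.p.*

*(a) For every binary $x$ there is $y\in\mathbb R^N$ such that, with $\rho=\|y\|_n$ and uniformly in $x$,*

$$\|y^x-y\|_\infty\le o(1)(1+\rho),\qquad R(x)/s\ge\tfrac{1-o(1)}2\,\rho\min\{\rho,\ell\}-o(1).$$

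*(b) Fix $\tau\in\mathbb R$, and let $y$ be a function of $z$ with $O(n)$ nonzero entries and $\|y\|_n=O(1)$. Then some binary $x$ satisfies*

$$\tau_x=\tau+o(1),\qquad\|y^x-y\|_\infty=o(1),\qquad R(x)/s\le\tfrac12\|y\|_n^2+o(1).$$

*(c) We have $(\epsilon N-|\{i:z_i>u\}|)/n\to F(u)$ locally uniformly in $u\in\mathbb R$. If $\omega>0$, then also $\sum_iz_i^4\le Cn$.*

*Proof.* Hoeffding's inequality and (6) give $\|Wx^0-Z\|_\infty=o(s)$.

(a) Let $y$ retain the $\min\{\bar n,N\}$ entries of $-W(x-x^0)/s$ of largest modulus. Any other entry is at most $\rho/\sqrt\ell$ in modulus, which proves the first bound.

The second bound is trivial if $\rho<1/\ell$. Otherwise let $\rho'=\min\{\rho,\ell\}$, $\pi_0=0$ and $\pi_i=\rho'y_i/(\rho n)$. The definition of $H_m$ and Lemma 3 give

$$R(x)\ge s\rho\rho'-\sum_mH_m(\pi)=s\rho\rho'-\tfrac{1+o(1)}2s\rho'^2\ge\tfrac{1-o(1)}2s\rho\rho'.$$

(b) Let $I$ be the support of $y$. Put $v_i=sy_i$ and $v_0=qS+s\tau-t(x^0)=O(\ell\sqrt M)$, so that $\|v\|\le Cs\sqrt n$. Consider the linear program that minimizes $R(x)$ over $x\in[0,1]^M$ with $x=x^0$ outside $\mathcal K$, subject to

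$$\mu^T(x-x^0)=-v_0,\qquad(W(x-x^0))_i=-v_i\quad(i\in I).$$

Its value is the supremum of $\pi^Tv-\sum_{m\in\mathcal K}H_m(\pi)$ over $\pi$ supported on $I\cup\{0\}$.

This concave function vanishes at the origin. On the sphere $\sqrt n\|\pi\|=\ell$ it is at most $C\ell s-c\ell^2s<0$, so the supremum is attained inside that sphere. For $\sqrt n\|\pi\|\le1/\ell$ it is at most $Cs/\ell$. In between, Lemma 3 bounds it by

$$(1+o(1))\Big(\frac{v_0^2}{2\Lambda_0}+\frac{s^2n\|y\|_n^2}{2\Lambda}\Big)=\frac s2\|y\|_n^2+o(s).$$

The program is therefore feasible, with at most this value.

Round an optimal solution to a binary vector, independently in each coordinate and without bias. By Hoeffding's inequality and (6), this changes $R$, $t$ and the rows in $I$ by $o(s)$. The construction has not used the entries $W_{im}$ with $i\notin I$ and $m\in\mathcal K$. Conditioning on everything else, the same inequality gives $\max_{i\notin I}|(W(x-x^0))_i|=o(s)$.

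(c) Given $g$, the $Z_i$ are i.i.d. with variance $S^2+O(|\mathcal K|+\ell\sqrt M)$. By the Berry–Esseen and Dvoretzky–Kiefer–Wolfowitz (DKW) inequalities, their empirical distribution function is within

$$C\big(|\mathcal K|/M+\ell/\sqrt M+\ell/\sqrt N\big)=o(\omega_M)$$

of $\Phi(\cdot/S)$. Multiplying by $N/n=1/(\varphi(q)\omega_M)$ gives the first claim. If $\omega>0$, then $N\asymp n$ and the $z_i$ have bounded eighth moments. Chebyshev's inequality gives the second claim. □

We use Proposition 1(b) for only countably many choices of $(\tau,y)$. By the subsequence criterion for convergence in probability, we may thus assume that all the events above hold eventually, and argue deterministically.

Label the samples so that $z_1\ge\dots\ge z_N$. Proposition 1(c) has the following consequence. If $(\epsilon N-j)/n\to F(u)<\infty$ with $u\in[0,\infty]$, then

$$\frac1n\sum_{i>j}\chi(z_i)\to\int_{-\infty}^u\chi\,d\nu \tag{7}$$

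for every continuous $\chi$ of at most quadratic growth that vanishes on a left half-line.

**LEMMA 4.** *(Localization) Let $\hat x$ be feasible in either case, with $\Psi(\hat x)\le Cs$. Then there are $\tau_M=O(1)$ and $y$ with $\|y\|_n=O(1)$ such that $\tilde X_i=\tau_M-z_i+y_i$ is nondecreasing in $i$ and dominates a permutation of $X(\hat x)/s$. They satisfy*

$$\tau_M+\tfrac12\|y\|_n^2\le\Psi(\hat x)/s+o(1),\qquad V(\hat x)=\bar\Phi\big(q+\omega_M(\tau_M+o(1))\big).$$

*Moreover, if $\sum_i\hat y_i=n$ and $\sum_i\hat y_i\tilde X_i\ge n\beta$, then*

$$\tau_M+\tfrac12\|y\|_n^2\ge\beta+\frac1n\sum_i\big(z_i\hat y_i-\tfrac12\hat y_i^2\big)+\tfrac12\|y-\hat y\|_n^2. \tag{8}$$

*Proof.* Take $y$ and $\rho$ from Proposition 1(a). At most $\epsilon N$ samples are violated, while at least $\epsilon N+cn$ have $z_i>-1$. Hence some satisfied sample has $z_i>-1$ and $|y_i|\le C\rho$. This gives $\tau_{\hat x}\ge-C(1+\rho)$. Together with $\Psi(\hat x)\le Cs$ and the lower bound on $R$, it forces $\rho$, $\tau_{\hat x}$ and $R(\hat x)/s$ to be bounded.

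Put $\tau_M=\tau_{\hat x}+\|y^{\hat x}-y\|_\infty$. Then replace $z-y$ by its decreasing rearrangement, which does not increase $\|y\|_n$. The formula for $V$ follows from (3), since $\ell+\sqrt s=o(s)$. Inequality (8) follows by completing the square. □

**DEFINITION 1.** *(Limit Profile)* Problem (1) has *limit profile* $(\tau,Y)$ if, uniformly over its optimal solutions $\hat x$,

$$V(\hat x)=\bar\Phi\big(q+\omega_M(\tau+o_P(1))\big),\qquad g^*-g^T\hat x=\lambda s\Big(\tau+\tfrac12\int Y^2d\nu+o_P(1)\Big).$$

In particular, w.h.p. all optimal solutions are safe if $\tau>0$, and all are unsafe if $\tau<0$. By Lemmas 2(d) and 4, a profile is established once we show $\tau_M\to\tau$ and $\Psi(\hat x)/s\to\tau+\frac12\int Y^2d\nu$.

## 3. Critical Radius – Case with Uncertain Probabilities

Let $u\in[0,\infty]$, where $u=\infty$ is allowed only if $\omega>0$. Define $\tau^{UP}(u)$ as the unique $a<u$ with

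$$\int_a^u(z-a)\,d\nu(z)=1,$$

and put $Y^{UP}_u(z)=(z-\tau^{UP}(u))_+\mathbb 1_{\{z\le u\}}$. The function $\tau^{UP}$ is continuous and strictly increasing, and $\tau^{UP}(0)<0$.

**THEOREM 1.** *(Limit Profile for Uncertain Probabilities) Assume (A1)–(A3) and (4). Let $N\theta/(nD)\to\gamma\in[0,\infty]$, with $\gamma<\infty$ if $\omega=0$. Put $u=F^{-1}(\gamma)$ if $\gamma<F(\infty)$, and $u=\infty$ otherwise. Then the UP problem has limit profile $(\tau^{UP}(u),Y^{UP}_u)$.*

*Proof.* Write $(\tau,Y)$ for this pair and $J=\tau+\frac12\int Y^2d\nu$.

*Step 1. A feasible solution.* Take a rational $u'>u$, or $u'=\infty$ if $u=\infty$, and a rational $\delta>0$. Apply Proposition 1(b) with $\tau^{UP}(u')+\delta$ and $y_i=Y^{UP}_{u'}(z_i)$. The resulting solution satisfies every sample with $z_i\le u'$. It violates at most $\epsilon N-nF(u')+o(n)$ samples, and none if $u'=\infty$. It is therefore feasible by Lemma 1(b). Letting $u'\to u$ and $\delta\to0$ gives $\limsup\Psi(\hat x)/s\le J$.

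*Step 2. A matching bound.* Apply Lemma 4, and let $j=\max\{0,\lfloor\epsilon N-N\theta/D_+\rfloor\}$. Then $(\epsilon N-j)/n\to F(u)$, and Lemma 1(b) gives $\tilde X_i\ge0$ for $i>j$.

Take $\hat y_i=(z_i-a_M)_+\mathbb 1_{\{i>j\}}$, with $a_M$ chosen so that $\sum_i\hat y_i=n$. By (7) and monotonicity, $a_M\to\tau$. Inequality (8) with $\beta=0$ yields

$$J+o(1)\ge\tau_M+\tfrac12\|y\|_n^2\ge J+\tfrac12\|y-\hat y\|_n^2-o(1).$$

Hence $\Psi(\hat x)/s\to J$ and $\|y-\hat y\|_n\to0$. It follows that $\|y\|_n^2\to\int Y^2d\nu$ and $\tau_M\to\tau$. □

**COROLLARY 1.** *(Sample Size Threshold and Critical Radius) Assume (A1)–(A3) and (4), and consider the UP case.*

*(a) If $\lim N/N^*\in(0,1)$, then w.h.p. all optimal solutions are unsafe, simultaneously for all $\theta\ge0$.*

*(b) If $\lim N/N^*\in(1,\infty]$, then $\tau^{UP}$ has a unique zero $u_0$. In the setting of Theorem 1, optimal solutions are w.h.p. unsafe if $\gamma<F(u_0)$ and safe if $\gamma>F(u_0)$.*

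*(c) If $N\gg\sqrt M$, let $\theta^{UP}=De_M$. For $\theta=O(\theta^{UP})$,*

$$V(\hat x)=\epsilon+e_M\big(1-\theta/\theta^{UP}+o_P(1)\big).$$

*Proof.* For $\omega>0$, the number $\tau^{UP}(\infty)$ has the sign of $\int_0^\infty z\,d\nu-1$, and

$$\int_0^\infty z\,d\nu=\frac{\varphi(q)-q\epsilon}{\omega^2\varphi(q)}=\lim\frac N{N^*}.$$

For $\omega=0$, we have $F(u)=u$ and $\tau^{UP}(u)=u-\sqrt2$. Since $e_M=\sqrt2\varphi(q)\omega_M$, this proves (b) and (c).

For (a), note that the countably many events used in Theorem 1 do not involve $\theta$. On these events its proof applies to any sequence of radii, even a data-dependent one, along any subsequence on which $\gamma$ exists. Every resulting limit of $\tau_M$ is at most $\tau^{UP}(\infty)<0$. □

Thus, below $N^*$, no rule for tuning the radius can make the UP model safe.

## 4. Critical Radius – Case with Continuum of Realizations

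Here the optimizer also decides how many samples to leave violated. We describe this nonconvex choice by a cutoff $u>0$. Put $\gamma=F(u)$, $\kappa=1/\gamma$ and $\psi_\kappa(z)=\max_{0\le y\le\kappa}(yz-y^2/2)$. Define $a=a(u)$ by

$$Y_u^{CR}(z)=\min\{\kappa,(z-a)_+\}\mathbb 1_{\{z\le u\}},\qquad\int Y_u^{CR}d\nu=1. \tag{9}$$

The integral is strictly decreasing in $a<u$. It exceeds $1$ as $a\to-\infty$ and is below $\kappa\gamma=1$ at $a=0$. Hence $a$ is unique and negative. Set

$$\tau^{CR}(u)=a+\gamma\psi_\kappa(u-a),\qquad\Theta(u)=\gamma^2\psi_\kappa(u-a)-\int_{-\infty}^u(z-a-\kappa)_+d\nu .$$

As $u\downarrow0$, the cap $\kappa$ becomes inactive. We therefore extend the definitions continuously by $\Theta(0)=0$, $\tau^{CR}(0)=\tau^{UP}(0)$ and $Y_0^{CR}=Y_0^{UP}$.

**LEMMA 5.** *(The Limit Problem) The functions $\Theta$ and $\tau^{CR}$ are continuous, strictly increasing and unbounded. For $\vartheta>0$, the function*

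$$J(u)=\vartheta\kappa+\int\big(zY_u^{CR}-\tfrac12(Y_u^{CR})^2\big)d\nu$$

*is strictly decreasing before $u^*=\Theta^{-1}(\vartheta)$ and strictly increasing after it. Moreover, $J(u^*)=\tau^{CR}(u^*)+\frac12\int(Y_{u^*}^{CR})^2d\nu$.*

*Proof.* Write $p=p(u)$, $d=\min\{\kappa,u-a\}$, $A_1=\nu((a,a+d))$ and $A_2=\nu((a+d,u))$. We have $\kappa'=-\kappa^2p$, and implicit differentiation of (9) gives

$$A_1a'=p(d-\kappa^2A_2).$$

Either $A_2=0$, or $d=\kappa$ and $\kappa A_2<1$ by (9). In both cases $a'>0$. Since

$$\tau^{CR}(u)=\max_{0\le w\le1}\{(1-w)a+wu-\kappa w^2/2\},$$

the function $\tau^{CR}$ is strictly increasing and at least $u-\kappa/2$.

Next, $\psi_\kappa(u-a)=d^2/2+\kappa(u-a-\kappa)_+$. When $\Theta$ is differentiated, the terms in $(u-a-\kappa)_+$ cancel, leaving

$$\Theta'=\gamma pd^2+\gamma^2d(1-a')+A_2(a'-\kappa^2p)=\gamma d\,\big(\gamma+a'\nu((a,0))\big).$$

The second equality uses the formula for $A_1a'$, the identity $A_1+A_2-\gamma=\nu((a,0))$, and the fact that $\gamma d=1$ whenever $A_2>0$. Thus $\Theta'\ge\min\{\gamma,\gamma^2u\}>0$, and $\Theta$ is unbounded.

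By (9), $J(u)=\vartheta\kappa+a+\int_{-\infty}^u\psi_\kappa(z-a)\,d\nu$, and the partial derivative of this expression in $a$ vanishes. Therefore

$$J'(u)=p\kappa^2(\Theta(u)-\vartheta).$$

Finally, $\psi_\kappa(z-a)=\frac12Y_u^{CR}(z)^2+\kappa(z-a-\kappa)_+$ for $z\le u$. Substituting this and $\vartheta=\Theta(u^*)$ gives the value $J(u^*)$. □

**THEOREM 2.** *(Limit Profile for Continuum of Realizations) Assume (A1)–(A3) and (4). Let $N\theta/\Lambda\to\vartheta\in[0,\infty)$ and $u^*=\Theta^{-1}(\vartheta)$. Then the CR problem has limit profile $(\tau^{CR}(u^*),Y_{u^*}^{CR})$.*

*Proof.* Suppose first that $\vartheta>0$. By Lemma 1(a), feasibility means $\Gamma(X/s)\ge n\vartheta_M$, where $\vartheta_M=N\theta/\Lambda$.

*Step 1. A feasible solution.* Evaluate $a,\gamma,\kappa$ and $\tau=\tau^{CR}$ at $u^*$, and fix a rational $\delta>0$. Apply Proposition 1(b) with $\tau+2\delta$ and $y_i=Y^{CR}_{u^*}(z_i)$. With $h=\tau+\delta-a>0$, the resulting solution satisfies

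$$X_i/s\ge h-(z_i-a-\kappa)_+\qquad\text{whenever }z_i\le u^*.$$

Use this $h$ in (2), where each remaining sample contributes at most $h$ to the sum. Proposition 1(c) gives

$$\Gamma(X/s)/n\ge\gamma h-\int_{-\infty}^{u^*}(z-a-\kappa)_+d\nu-o(1)=\vartheta+\gamma\delta-o(1).$$

The solution is thus feasible. Letting $\delta\to0$ gives $\limsup\Psi(\hat x)/s\le J(u^*)$.

*Step 2. A matching bound.* Apply Lemma 4, and let $j$ be the number of indices with $\tilde X_i\le0$. Since $\Gamma(\tilde X)>0$, the number $\gamma_M=(\epsilon N-j)/n$ is positive.

Suppose that $\hat y$ is supported on $\{i>j\}$, has entries in $[0,1/\gamma_M]$, and sums to $n$. The weights $\gamma_M\hat y_i$ then lie in $[0,1]$ and sum to $\epsilon N-j$, so

$$\sum_i\gamma_M\hat y_i\tilde X_i\ge\Gamma(\tilde X)\ge n\vartheta_M.$$

Hence (8) holds with $\beta=\vartheta_M/\gamma_M$. Pass to a subsequence with $\gamma_M\to\bar\gamma\in[0,F(\infty)]$. There are three cases.

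(i) $\bar\gamma=0$. Take $\hat y$ uniform on $\{i:-2<z_i\le-1\}$. There are $\asymp n$ such indices, all larger than $j$. The right side of (8) tends to infinity, contradicting Step 1.

(ii) $\bar\gamma=\infty$. Take $\hat y$ uniform on $j<i\le\lceil\epsilon N\rceil$. All these samples have $z_i>-1$, and only $O(n)$ of them lie below any fixed level. Their average therefore tends to infinity, while $\|\hat y\|_n^2\le1/\gamma_M\to0$. This again contradicts Step 1.

(iii) $0<\bar\gamma<\infty$. Let $u=F^{-1}(\bar\gamma)\in(0,\infty]$. If $u=\infty$, then $\omega>0$, and (9) and $J$ extend continuously to this value. Take

$$\hat y_i=\min\{1/\gamma_M,(z_i-a_M)_+\}\mathbb 1_{\{i>j\}},$$

with $a_M$ chosen so that the entries sum to $n$. By (7) and monotonicity, this is possible for large $M$, and $a_M\to a(u)$. Then (8) gives

$$J(u^*)+o(1)\ge\tau_M+\tfrac12\|y\|_n^2\ge J(u)+\tfrac12\|y-\hat y\|_n^2-o(1).$$

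Lemma 5 forces $u=u^*$ and $\|y-\hat y\|_n\to0$. Consequently $\Psi(\hat x)/s\to J(u^*)$ and $\tau_M\to\tau^{CR}(u^*)$.

*Step 3. The case $\vartheta=0$.* The construction of Step 1 is now feasible for every rational cutoff $u>0$. As $u\downarrow0$, its loss tends to the limiting loss in Theorem 1 with $\gamma=0$. Every feasible solution violates at most $\epsilon N$ samples, so Step 2 of that proof applies with $j=\lfloor\epsilon N\rfloor$. □

**COROLLARY 2.** *(Critical Radius) In the setting of Theorem 2, let $u_0>0$ be the unique zero of $\tau^{CR}$. Optimal solutions are w.h.p. unsafe if $\vartheta<\Theta(u_0)$ and safe if $\vartheta>\Theta(u_0)$. If $N\gg\sqrt M$, the critical radius is*

$$\theta^{CR}=\frac{\Lambda}{2N},$$

*and for $\theta\le\theta^{CR}$ we have $V(\hat x)=\epsilon+e_M\big(1-\sqrt{\theta/\theta^{CR}}+o_P(1)\big)$.*

*Proof.* The first claim follows from Lemma 5 and Theorem 2. For $\omega=0$ and $u\le1/\sqrt2$, equation (9) gives $a=u-\sqrt2$. Hence $\Theta(u)=u^2$ and $\tau^{CR}(u)=2u-\sqrt2$, which vanishes at $u_0=1/\sqrt2$. □

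When $\omega=0$, the two models at their critical radii lose the same value, $(\sqrt2/3+o_P(1))\lambda s$, relative to $g^*$.

For illustration, take weights uniform on $[5,15]$, values uniform on $[0,20]$, $b=5M$ and $\epsilon=0.05$. The formulas give

$$N^*\approx9.8\sqrt M,\qquad\theta^{UP}\approx0.68\,M^{5/4}N^{-1/2},\qquad\theta^{CR}=\frac{5M}{24N}.$$

These are the distributions used by Ji and Lejeune (2020). Their own instances are not covered: their capacity $10M$ equals the total mean weight, which (A3) excludes, and their samples are large relative to $M$.

## 5. Extension to Joint Chance Constraints

Consider a fixed number $T$ of knapsacks, each of capacity $b$, whose weight vectors are independent copies of $\xi$. A realization is violated if some knapsack overflows. The transport cost is the $l_1$ norm on $\mathbb R^{TM}$.

**THEOREM 3.** *(Joint Chance Constraints) Assume (A1)–(A3) and $\sqrt M\ll N\le M^{5/6-\eta}$. Define $q$ by $\Phi(q)^T=1-\epsilon$. Replace $\bar\Phi$ by $1-\Phi^T$, $\varphi(q)$ by $T\varphi(q)\Phi(q)^{T-1}$, and $D$ by $TD$. Then Theorems 1 and 2 hold with $\omega=0$. In particular, the critical CR radius is still $\Lambda/(2N)$.*

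*Proof.* Lemma 1 holds with $X_i$ equal to the smallest of the $T$ slacks. Lemma 2 extends by independence of the knapsacks. Lemma 3 and Proposition 1(a)–(b) apply to the $TN$ rows, indexed by $(i,k)$. Proposition 1(c) holds for $z_i=\max_kz_{ik}$. It remains to express parts (a) and (b) in terms of these maxima.

For (a), shifts $y_{ik}$ lower the maximum by $y_i=z_i-\max_k(z_{ik}-y_{ik})$, and $y_i^2\le\sum_ky_{ik}^2$. The localization in Lemma 4 therefore works with $\rho$ equal to the norm of the full shift vector, and passing to $(y_i)$ can only decrease the norm.

For (b), given a profile $Y$, take $y_{ik}=(z_{ik}-z_i+Y(z_i))_+$. This lowers the maximum by exactly $Y(z_i)$. The profile is bounded and compactly supported, so $\sum_ky_{ik}^2=Y(z_i)^2$ unless two of the $z_{ik}$ lie in a fixed bounded interval. The expected number of such samples is $O(N\omega_M^2)=o(n)$. They add $o_P(1)$ to the squared norm.

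The proofs of Theorems 1 and 2 now apply unchanged. □

## 6. Extension to Larger Samples

We return to $T=1$. Near $N=M^{5/6}$, estimate (6) fails: the noise created by exchanging items becomes as large as the intended shift. The relevant scale is then $\bar s=MN^{-4/5}$.

**THEOREM 4.** *(Second Regime) Assume (A1)–(A3) and $M^{5/6}\le N\le M^{5/4-\eta}$. Write $\theta=w\sqrt M$ in the UP case and $\theta=w^2/\sqrt M$ in the CR case, with $w\ge0$.*

*(a) If $\ell^3\bar s\le w\le\sqrt M/\ell$, then w.h.p. all optimal solutions are safe.*

*(b) If $w\le\bar s/\ell^2$, then w.h.p. all optimal solutions are unsafe.*

*Proof.* Condition on a vector $g$ satisfying Lemma 2. The range of $N$ gives $\bar s\ge M^{4\eta/5}$ and $M/N\le\sqrt{\bar s}$. Let $P_x(t)$ be the fraction of samples with $(Wx)_i>t$. In both models, Lemma 1 gives

$$P_x(t(x)-w)\le\epsilon-Cw/\sqrt M\ \Longrightarrow\ x\text{ is feasible}, \tag{10}$$

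$$x\text{ is feasible}\ \Longrightarrow\ P_x(t(x)-w)\le\epsilon\ \text{ or }\ P_x(t(x))\le\epsilon-cw/\sqrt M. \tag{11}$$

For CR, (10) uses $\Gamma\ge Nw(\epsilon-P_x(t(x)-w))$. If the first alternative in (11) fails, then $\Gamma\le Nw(\epsilon-P_x(t(x)))$, which gives the second.

*Step 1. Uniform deviations.* Put $\Delta(x)=C\ell\sqrt{\bar s(\bar s+R(x))}$. We claim that w.h.p., for all binary $x$,

$$\sup_t|P_x(t)-\bar\Phi(t/S)|\le\frac{\Delta(x)}{\sqrt M},\qquad\frac{\|Wx\|_1}N\le C\sqrt M+\Delta(x). \tag{12}$$

Let $k=\|x-x^0\|_1$. The first bound is trivial if $k>cM$. Otherwise, condition on the weights of the $k$ switched items and apply the Berry–Esseen theorem to the rest. This shows that the events $\{(Wx)_i>t\}$ and $\{(Wx^0)_i>t\}$ differ with probability at most $C\sqrt{k/M}$.

Apply Bernstein's inequality to the difference of their indicators. Take a union bound over $k\ge1$, over the at most $M^k$ solutions, and over the $O(M)$ relevant integers $t$. Combining this with the DKW inequality for $x^0$, with (3), and with monotonicity in $t$, we bound the supremum in (12) by

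$$C\ell\big(N^{-1/2}+k^{3/4}M^{-1/4}N^{-1/2}+k/N\big)+C\big(\ell+\sqrt{R(x)}\big)/\sqrt M.$$

The first bound now follows from $k\le C\sqrt{M(1+R(x))}$, $M^{5/8}N^{-1/2}=\bar s^{5/8}$ and $M/N\le\sqrt{\bar s}$.

For the second bound, use Hoeffding's inequality and a union bound over the $2^N$ sign vectors and the solutions. This gives $\|Wx^0\|_1\le CN\sqrt M$ and $\|W(x-x^0)\|_1\le C\sqrt{Nk(N+k\ell)}$, which suffice.

*Step 2. Proof of (a).* Every feasible $x$ satisfies

$$t(x)\ge qS+cw-C\Delta(x). \tag{13}$$

If $\Delta(x)$ is below a small multiple of $\sqrt M$, this follows from (11) and (12) by inverting $\bar\Phi$ near $q$. Otherwise it follows from the second bound in (12), since at least $(1-\epsilon)N$ samples have $(Wx)_i\le t(x)$.

The assumption on $w$ gives $\Delta(x)=o(w+R(x))$ uniformly. By (10) and (12), the solution of Lemma 2(c) with $t=qS+C'w$ is feasible for a large constant $C'$. Thus $\Psi(\hat x)=O(w)$. Now (13) gives first $R(\hat x)=O(w)$ and then $t(\hat x)\ge qS+cw/2$. By (3), $\hat x$ is safe.

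*Step 3. Proof of (b).* Put $L=\lfloor\sqrt{M\bar s}/\ell\rfloor$ and $G=\bar s\ell^{-5/4}$. Then $w=o(G)$ and $G=o(\sqrt L)$. Let $t=qS-c_1G$ and $t'=t-w$, where $c_1>0$ is chosen below.

Let $\mathcal K'=\{m:|r_m|\le C_1L/M\}$, and fix a subset $\mathcal K_1$ of $L$ items. Start from $x^0$ and make any assignment on $\mathcal K_1$. Then switch further items of $\mathcal K'$ by a fixed rule until $t(x)\in[t,t+B]$. Lemma 2(a) makes this possible for large $C_1$. We obtain a family $\mathcal Y$ that does not depend on the samples. Its members have $R(x)\le CL^2/M=o(G)$, so their loss is at most $-c_1G/2$.

We select a member by a majority rule, a device known from the binary perceptron (Kim and Roche 1998). Put

$$Z_i'=\sum_{m\notin\mathcal K'}W_{im}x_m^0,\qquad\mathcal A=\{i:|Z'_i-t'|\le\ell\sqrt L\}.$$

Let $\tilde x\in\mathcal Y$ include $m\in\mathcal K_1$ exactly when $\sum_{i\in\mathcal A}W_{im}<0$.

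Apply the same rule with $\mathcal A_1=\mathcal A\cup\{1\}$ in place of $\mathcal A$, and let $U=\sum_{m\in\mathcal K'}W_{1m}x_m$ for the resulting $x$. Then $U$ is independent of $Z_1'$. Given $\mathcal A_1$, the terms with $m\in\mathcal K_1$ are independent and bounded. By exchangeability, each has mean

$$-\frac{\mathbb E|\sum_{i\in\mathcal A_1}W_{im}|}{2|\mathcal A_1|}\asymp-|\mathcal A_1|^{-1/2},$$

where the order follows by comparing second and fourth moments. The other terms are independent and centered given the columns in $\mathcal K_1$.

By the Berry–Esseen and Chernoff bounds, $|\mathcal A_1|\asymp N\ell\sqrt{L/M}\asymp(L/G)^2$ except with probability $O(1/M)$. The implied constants do not depend on $c_1\in(0,1]$. We may therefore fix $c_1$ so that $\mathbb EU\le-2c_1G$. Hoeffding's inequality gives $|U|\le\ell\sqrt L$ except with probability $O(1/M)$.

If $1\in\mathcal A$, then $(W\tilde x)_1=Z_1'+U$. If $1\notin\mathcal A$, the contribution of $\mathcal K'$ to $(W\tilde x)_1$ is conditionally centered and obeys the same bound as $U$. Then neither it nor $U$ can move $Z_1'$ across $t'$. Applying the Berry–Esseen theorem to $Z_1'$ and expanding $\bar\Phi$ at $q$, we obtain

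$$\Pr\{(W\tilde x)_1>t'\}=\epsilon+\frac{\varphi(q)}S\,(c_1G+w+\mathbb EU)+O\Big(\frac1{\sqrt M}+\frac{\ell^2L}M\Big)\le\epsilon-\frac{cG}{\sqrt M}.$$

The last step uses $\ell^2L/\sqrt M\le\ell\sqrt{\bar s}=o(G)$.

By symmetry among the samples, $\mathbb E\min_{x\in\mathcal Y}P_x(t')$ obeys the same bound. Changing one sample changes this minimum by at most $1/N$. By the Efron–Stein inequality, its standard deviation is at most $N^{-1/2}=o(G/\sqrt M)$. Hence, by (10), w.h.p. some member of $\mathcal Y$ is feasible. Every optimal solution then has loss at most $-c_1G/2$, and is unsafe by Lemma 2(d). □

## 7. Conclusion

For large binary knapsacks satisfying (A1)–(A3), the spread of the item values limits how far the optimizer can fit the sample. The two uncertainty types respond differently. With uncertain probabilities, no radius is safe when $N$ is a fixed fraction of $N^*\asymp\sqrt M$. With a continuum of realizations, a critical radius exists there too, and it equals $\Lambda/(2N)$ asymptotically for $\sqrt M\ll N\le M^{5/6-\eta}$. The exponents change at $N=M^{5/6}$.

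The results are asymptotic, and we have not tested how quickly the limits are approached. The exact constants beyond $M^{5/6}$, sample sizes beyond $M^{5/4}$, and dependent weights remain open.
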